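# Greatest Common Alphabets for Cross-Tokenizer Likelihood Scoring

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model with a Byte-Pair Encoding (BPE) tokenizer can be converted exactly, at one model call per token, to any prefix of its merge list. Phan, Khisti and Ullrich (2025) call such a prefix a *relative alphabet*. Between two arbitrary tokenizers, they descend to bytes and climb back up by an expensive recursion. We ask how far one has to descend. We prove that any two BPE tokenizers have a unique *greatest common alphabet*, and that both merge lists can be rewritten to begin with it without changing any encoding. We compute it deterministically in $O(N\log N)$ time, where $N$ is the total length of the two vocabularies. This also decides whether two merge lists define the same tokenizer, and whether a student admits exact scoring at one call per token. Dually, on texts of bounded length, the aligned chunks used in cross-tokenizer distillation are always the tokens of a BPE tokenizer. The structural results follow from one theorem: if merges are added for as long as they respect a given set of boundaries, the final segmentation does not depend on which merges are chosen.

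## 1 Introduction

Distillation compares next-token distributions, so teacher and student must agree on what a token is. Phan et al. (2025) restore this agreement with two conversions. Full-to-Subset conversion removes merges from the end of a list and costs one model call per token. Subset-to-Full conversion adds merges, through a recursion that may branch at each one. Their general procedure removes all of the teacher's merges and then adds all of the student's.

This treats a tokenizer as a list, although conversion probabilities depend only on how text is segmented. The lists

$$(\mathtt a,\mathtt b)\,(\mathtt{ab},\mathtt c)\,(\mathtt b,\mathtt c)\qquad\text{and}\qquad(\mathtt b,\mathtt c)\,(\mathtt a,\mathtt b)\,(\mathtt a,\mathtt{bc})$$

begin differently and contain different merges, yet they segment every string identically. A tokenizer can therefore have relative alphabets that cannot be obtained by truncating its list, or even by deleting interior merges as in Zaidi et al. (2026). What are all of its relative alphabets, and do two tokenizers share a greatest one?

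Our contributions are as follows:

1. We prove that merging under boundary constraints is order-independent (Theorem 1). This yields a classification of relative alphabets, greatest common alphabets, a BPE description of aligned chunks, and two moves that generate all equivalences between merge lists (Theorem 2).
2. We show that relative alphabets, up to equivalence, are the only students that admit exact scoring at one call per token (Theorem 3).
3. We compute greatest common alphabets in $O(N\log N)$ time (Theorem 4).

## 2 Background

**Notations.** Let $\mathcal A$ be a finite alphabet. Tokens are nonempty strings over $\mathcal A$. The end symbol EOS is never merged and is omitted from strings. A *merge* $(u,v)$ scans a token sequence from left to right and replaces non-overlapping occurrences of $u,v$ by $uv$. A *list* $\alpha$ is a finite sequence of merges, and juxtaposition denotes concatenation of lists. Applying $\alpha$ to the letters of a string $s$ gives the encoding $\mathrm{enc}_\alpha(s)$. Its set of interior token boundaries is $\mathrm{cut}_\alpha(s)$. Merges only erase cuts. We use no pre-tokenizer.

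A token sequence is *valid* for $\alpha$ if it is the encoding of its concatenation. The vocabulary $\mathcal V_\alpha$ consists of the strings $t$ for which $[t]$ is valid. We write $\alpha\equiv\beta$ if the two lists encode every string identically.

Part (a) of the next lemma is due to Berglund and van der Merwe (2023). Part (b) is a form of the bigram test of van Antwerpen and Neubeck (2024) and Vieira et al. (2025).

**Lemma 1.** Let $s=s_1\cdots s_k$ with all $s_i$ nonempty.

(a) If $\alpha$ cuts $s$ at all $k-1$ junctions, then $\mathrm{enc}_\alpha(s)=\mathrm{enc}_\alpha(s_1)\cdots\mathrm{enc}_\alpha(s_k)$.

(b) The list $\alpha$ cuts $s$ at all junctions if and only if it cuts each $s_is_{i+1}$ at its junction.

*Proof.* See Appendix A. ∎

Thus a sequence of vocabulary tokens is valid exactly when its adjacent pairs are. Appending an invalid pair to a list does nothing, while appending a valid pair $(u,v)$ adds exactly one new token, $uv$. A list is *reduced* if each merge is valid for the list preceding it. Dropping idle merges makes any list reduced, and a reduced list has $|\mathcal V_\alpha|-|\mathcal A|$ merges.

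**Language Models.** As in Phan et al. (2025), models emit only valid encodings. A teacher with tokenizer $\alpha$ is then a distribution $P$ on $\mathcal A^*$. A *call* at a valid sequence $f$ returns the distribution of the next $\alpha$-token or EOS, given that the encoding begins with $f$.

## 3 Order Independence in Byte-Pair Encoding

### 3.1 Merging under Constraints

**Definition 1 (Constraint).** A *constraint* consists of a set $D\subseteq\mathcal A^*$ and, for each $s\in D$, a set $\sigma(s)$ of protected cuts. It is *bounded* if the pieces into which $\sigma$ splits the strings of $D$ have bounded length.

A list $\lambda$ is *safe* if $\sigma(s)\subseteq\mathrm{cut}_\lambda(s)$ for all $s\in D$. A *step* appends a merge that keeps the list safe and changes the encoding of some string in $D$. A safe list with no step is *saturated*.

The protected cuts are arbitrary. They may come from other tokenizers or from annotated morphemes.

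**Theorem 1 (Order Independence).** Under a bounded constraint, every sequence of steps is finite, and all saturated lists give the same encodings on $D$. In particular, if $\delta$ is saturated and $\lambda$ is safe, then some extension of $\lambda$ agrees with $\delta$ on $D$, and $\mathrm{cut}_\delta(s)\subseteq\mathrm{cut}_\lambda(s)$ for all $s\in D$.

One might expect an early merge to do permanent damage by consuming a token that another merge needs. The following lemma shows that the damage can always be repaired.

**Lemma 2 (Two Merges).** Let $m\ne m'$ be valid pairs for $\lambda$, and put $\kappa(s)=\mathrm{cut}_{\lambda m}(s)\cap\mathrm{cut}_{\lambda m'}(s)$. Up to exchanging $m$ and $m'$, one of three cases holds.

(i) $m=(u,v)$ and $m'=(x,y)$, with $v\ne x$ and $y\ne u$. Appending to $\lambda$ either side of

$$(u,v)(x,y)\ \longleftrightarrow\ (x,y)(u,v)\tag{C}$$

gives the cut set $\kappa(s)$ on every string.

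(ii) $m=(u,v)$ and $m'=(v,w)$, with $u\ne w$. The same holds for either side of

$$(u,v)(uv,w)(v,w)\ \longleftrightarrow\ (v,w)(u,v)(u,vw).\tag{H}$$

(iii) $m=(u,v)$ and $m'=(v,u)$, with $u\ne v$. For every $\ell$, both $\lambda m$ and $\lambda m'$ have extensions whose cut set is $\kappa(s)$ on every $s$ that $\kappa$ splits into pieces of length at most $\ell$.

*Proof.* See Appendix A. ∎

*Proof of Theorem 1.* Let $\ell$ bound the pieces. Each step adds a new token that lies inside a piece. There are finitely many strings of length at most $\ell$, so every sequence of steps is finite.

Call the family $(\mathrm{enc}_\lambda(s))_{s\in D}$ the *state* of $\lambda$. The available steps and their results depend only on the state. Prefixes of safe lists are safe, so each merge of a safe list either is a step or leaves the state unchanged. Hence every safe state is reachable by steps from the state of the empty list.

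Suppose $m\ne m'$ are steps from $\lambda$. Both pairs are valid, and $\kappa(s)\supseteq\sigma(s)$ on $D$. By Lemma 2, $\lambda m$ and $\lambda m'$ have extensions with cut set $\kappa$ on $D$. These extensions are safe and have the same state.

We now apply Newman's lemma (Newman, 1942): if a relation has no infinite chain, and any two successors of an element can reach a common element, then every element reaches exactly one terminal element. So there is exactly one saturated state. The last claim follows by extending $\lambda$ until it is saturated. ∎

**Remark 1.** For a finite segmented corpus, this decides in polynomial time whether some BPE list produces the given segmentation. Protect its cuts, take steps in any order, and compare the result. There are at most as many steps as letters, and no backtracking is needed.

### 3.2 Common Alphabets

**Definition 2 (Refinement).** We write $\beta\sqsubseteq\alpha$ if $\mathrm{cut}_\alpha(s)\subseteq\mathrm{cut}_\beta(s)$ for all $s$. This implies $\mathcal V_\beta\subseteq\mathcal V_\alpha$. For any two lists, the *aligned chunks* of $s$ are the pieces delimited by $\mathrm{cut}_\alpha(s)\cap\mathrm{cut}_\beta(s)$.

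**Theorem 2.** Let $\alpha$ and $\beta$ be lists.

(a) **Relative alphabets.** $\beta\sqsubseteq\alpha$ if and only if $\beta$ is a prefix of a list equivalent to $\alpha$.

(b) **Greatest common alphabet.** There is a list $\alpha\wedge\beta$, unique up to equivalence, such that for every list $\gamma$,
$$\gamma\sqsubseteq\alpha\ \text{ and }\ \gamma\sqsubseteq\beta\iff\gamma\sqsubseteq\alpha\wedge\beta.$$

(c) **Aligned chunks.** Suppose the aligned chunks have bounded length on $D$, as they do whenever the strings of $D$ have bounded length. Then each of $\alpha$ and $\beta$ extends to a list that encodes every $s\in D$ as its aligned chunks. For $D=\mathcal A^*$, this list is the least upper bound of $\alpha$ and $\beta$. If the chunks are unbounded, there is no upper bound.

(d) **Equivalent lists.** Two reduced lists are equivalent if and only if they are connected by the moves (C) and (H). A move may be applied wherever the first pairs of its two sides are valid for the preceding list.

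*Proof.* (a) A prefix keeps all the cuts of the full list. Conversely, take $D=\mathcal A^*$ and $\sigma=\mathrm{cut}_\alpha$. Then $\alpha$ is saturated and $\beta$ is safe, so Theorem 1 applies.

(b) Take $D=\mathcal A^*$ and $\sigma=\mathrm{cut}_\alpha\cup\mathrm{cut}_\beta$. The safe lists are exactly the common refinements. By Theorem 1, any saturated list is the greatest of them.

(c) Take $\sigma=\mathrm{cut}_\alpha\cap\mathrm{cut}_\beta$. Both lists are safe, so both extend to the saturated state $\delta$. On $D$ we have $\sigma\subseteq\mathrm{cut}_\delta\subseteq\mathrm{cut}_\alpha\cap\mathrm{cut}_\beta=\sigma$. Any upper bound has its cuts inside $\sigma$ and has tokens of bounded length, which gives the last two claims.

(d) See Appendix B. ∎

By (a) and (b), both lists can be rewritten to begin with $\alpha\wedge\beta$. Among all possible common beginnings, it uses the fewest tokens on every text simultaneously.

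**Example 1.** Let $\alpha=(\mathtt a,\mathtt b)(\mathtt{ab},\mathtt c)(\mathtt b,\mathtt c)\,\rho$ and $\beta=(\mathtt b,\mathtt c)(\mathtt a,\mathtt{bc})\,\rho$. Here $\rho$ consists of $k$ doubling merges $(t,t),(t^2,t^2),\dots$ with $t=\mathtt{abc}$. The moves give $\alpha\equiv\beta\,(\mathtt a,\mathtt b)$, so $\alpha\wedge\beta\equiv\beta$, which encodes $t^{2^k}$ as one token.

Now consider any tokenizer obtainable from each of the two lists by deleting merges. It lacks $\mathtt{ab}$, because $\beta$ does. It then lacks $\mathtt{abc}$, because $\alpha$ builds that token from $\mathtt{ab}$. It therefore needs at least $2^{k+1}$ tokens for the same string.

**Example 2.** The lists $(\mathtt a,\mathtt b)(\mathtt b,\mathtt c)$ and $(\mathtt b,\mathtt c)(\mathtt a,\mathtt b)$ have the same tokens and the same merges. They encode $\mathtt{abc}$ as $[\mathtt{ab},\mathtt c]$ and $[\mathtt a,\mathtt{bc}]$. No first merge respects both tokenizers, so their greatest common alphabet is $\mathcal A$.

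**Remark 2.** The least upper bound can be exponentially large. Take $n$ layers of two letters each. Let $\alpha$ merge every letter of layer $i$ with every letter of layer $i+1$ for odd $i$, and let $\beta$ do so for even $i$. There are $4(n-1)$ merges in total, and each of the $2^n$ strings that traverses the layers is one chunk.

## 4 Scoring through the Greatest Common Alphabet

### 4.1 Problem Setup

The teacher uses $\alpha$ and the student uses $\beta$. To *score* a valid $\beta$-sequence $e$ of length $n$ is to output, for $i=0,\dots,n$, the teacher's distribution of the next $\beta$-token or EOS after $e[:i]$. We consider deterministic procedures that are exact for every teacher of full support.

### 4.2 Conversion at One Call per Token

**Theorem 3.** Suppose some letter occurs in no merge of $\alpha$. Scoring a sequence of length $n$ always takes at least $n+1$ calls. Every valid sequence can be scored with exactly this many calls if and only if $\beta\sqsubseteq\alpha$.

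*Proof.* See Appendix C. ∎

The hypothesis holds for byte-level tokenizers trained on UTF-8 text, in which the byte `0xFF` never occurs. Together with Theorem 2(a), the result says that Full-to-Subset conversion, after rewriting the teacher's list, reaches every BPE student that any exact procedure can reach at this cost.

For other students, one can descend to $\alpha\wedge\beta$ and run Subset-to-Full conversion from there. The recursion then has depth $|\mathcal V_\beta|-|\mathcal V_{\alpha\wedge\beta}|$ instead of $|\mathcal V_\beta|-|\mathcal A|$. This depth is optimal among routes that descend and then ascend, over all rewritings of both lists, because the turning point must refine $\alpha\wedge\beta$.

### 4.3 Computing the Greatest Common Alphabet

**Theorem 4.** Given reduced lists $\alpha,\beta$, let $N=\sum_{t\in\mathcal V_\alpha}|t|+\sum_{t\in\mathcal V_\beta}|t|$. In deterministic time $O(N\log N)$ on a word RAM, one can compute a reduced list $\gamma\equiv\alpha\wedge\beta$ and reduced lists $\gamma\mu\equiv\alpha$ and $\gamma\nu\equiv\beta$.

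This decides refinement and equivalence: $\beta\sqsubseteq\alpha$ exactly when $\nu$ is empty, and $\alpha\equiv\beta$ exactly when both $\mu$ and $\nu$ are.

By Theorem 1, it suffices to find steps in any order. The difficulty is that safety refers to all strings. Fix $\gamma\sqsubseteq\alpha$ and a pair $(u,v)$ valid for $\gamma$, and put

$$X_u=\{c\in\mathcal V_\alpha:\mathrm{enc}_\gamma(c)\text{ ends with }u\},\qquad Y_v=\{d\in\mathcal V_\alpha:\mathrm{enc}_\gamma(d)\text{ begins with }v\}.$$

**Definition 3 (Witness).** A *witness* against $(u,v)$ in $\alpha$ is a pair $(c,d)\in X_u\times Y_v$ that is valid for $\alpha$. If $u=v$, we also require the final run of $u$'s in $\mathrm{enc}_\gamma(c)$ to have odd length.

**Lemma 3.** Appending $(u,v)$ preserves $\gamma\sqsubseteq\alpha$ if and only if there is no witness.

*Proof.* By Lemma 1(b), a list refines $\alpha$ exactly when it cuts $cd$ at the junction for every $\alpha$-valid pair $(c,d)$. For such a pair, $\mathrm{enc}_\gamma(cd)=\mathrm{enc}_\gamma(c)\,\mathrm{enc}_\gamma(d)$. The scan for $(u,v)$ erases the junction exactly when $(c,d)$ is a witness. ∎

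> **Algorithm 1: Greatest Common Alphabet**
>
> 1. Let $\gamma$ be empty. Store $\mathrm{enc}_\gamma(t)$ for every token $t$ of each vocabulary.
> 2. While some pair adjacent in a stored encoding has no witness in either tokenizer, append it to $\gamma$ and update the stored encodings.
> 3. Return $\gamma$.

There are quadratically many potential witnesses. We avoid listing them by describing the invalid pairs in $X_u\times Y_v$ with one rectangle per stored occurrence of $(u,v)$.

**Lemma 4.** There are a row order and a column order on $\mathcal V_\alpha$, depending only on $\alpha$, with the following property. Suppose $u,v$ are adjacent $K$ times in the sequences $\mathrm{enc}_\gamma(t)$, $t\in\mathcal V_\alpha$. Then there are at most $K$ rectangles, each a row interval times a column interval, such that a pair in $X_u\times Y_v$ is invalid for $\alpha$ exactly when it lies in one of them. After $O(N)$ preprocessing, each rectangle is read from its occurrence in constant time.

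Appendix D proves the lemma. It then compiles the rectangles into a monotone circuit that reports when the last witness against a pair disappears, which proves Theorem 4.

## 5 Related Work

**Cross-Tokenizer Scoring and Distillation.** Phan et al. (2025) introduced relative alphabets and both conversions. The closest later work is Zaidi et al. (2026). They characterize, through *exposure-closure*, the deletions from a given list that amount to splitting the deleted tokens, and they search greedily for deletions that improve alignment on a corpus. Theorem 2(a) covers all BPE refinements, and Example 1 shows how much deletions alone can miss.

Chijiwa et al. (2025) reduce models to a "maximal common vocabulary" by re-tokenizing inside each native token. Example 2 shows that shared tokens need not give a shared segmentation. The sufficiency in Theorem 3 also follows from their nested tokenization; our addition is the converse. Its proof uses a prefix decomposition close to that of Snæbjarnarson et al. (2026). Aligned chunks are the units matched by Minixhofer et al. (2025).

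**Structure of BPE.** Zouhar et al. (2023) study the reorderings of merges that preserve *bracketings*. Move (H) changes bracketings, which a language model never sees. Berglund et al. (2024) decide equivalence using automata built in time $O(|\mathcal V|M^2)$ for $M$ merges, and comparing all bigrams takes quadratically many tests. Theorem 4 takes $O(|\mathcal V|\log|\mathcal V|)$ time when the average token length is bounded. The row intervals in Lemma 4 are the valid intervals of Jiang and Gong (2026). Our circuit uses the segment-tree sweep of Bentley (1977), with path copying as in Sarnak and Tarjan (1986).

Deriving common divisors and a presentation from two-generator relations is a classical pattern for braid monoids and Coxeter groups (Garside, 1969; Matsumoto, 1964). We know of no earlier version of Theorems 1, 2 or 4 for BPE.

## 6 Conclusion

Any two BPE tokenizers have a greatest common alphabet, computable in near-linear time. It is the coarsest BPE tokenizer to which both models convert exactly at one call per token.

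We have not measured its size for deployed tokenizers, and Example 2 shows that vocabulary overlap does not determine it. Theorem 1 accommodates a shared pre-tokenizer, by taking $D$ to be the set of pre-tokens. Theorems 3 and 4 concern plain BPE, and extending them to pre-tokenizers remains open.

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** (a) A junction present at the end is present throughout. A scan that does not erase it resumes at the first token to its right, and so treats the two sides as separate strings. Induct on the list.

(b) If all junctions survive, apply (a) with $s_is_{i+1}$ as one factor. This shows that $s_is_{i+1}$ is cut at its junction.

Otherwise, take the first merge that erases a junction of $s$, and the leftmost junction it erases, say between $s_i$ and $s_{i+1}$. By (a), just before this merge the two factors are encoded separately, both in $s$ and in $s_is_{i+1}$. The scan of $s$ reaches the first token of $s_i$ without having consumed it. From there to the junction, it acts as it does on $s_is_{i+1}$. So it erases the junction of $s_is_{i+1}$ too. ∎

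**Proof of Lemma 2.** If (i) does not hold, then after an exchange $m=(u,v)$ and $m'=(v,w)$. If $u=w$, then $m\ne m'$ forces $u\ne v$. So the cases are exhaustive. Since $m$ and $m'$ are distinct valid pairs, their concatenations are distinct and lie outside $\mathcal V_\lambda$.

(i) In $\mathrm{enc}_\lambda(s)$, no occurrence of $m$ shares a token with an occurrence of $m'$. Neither merge creates an operand of the other. Each therefore erases the same cuts whether it runs first or second.

(ii) The tokens $uv$ and $vw$ are new and distinct. Hence every merge in (H) erases only cuts of $\mathrm{enc}_\lambda(s)$ that lie between $u,v$ or between $v,w$. Such cuts are interior to the disjoint blocks described below, so we may check each block separately. Brackets denote merged tokens.

*Case $u,v,w$ distinct.* A block is a $v$, together with a preceding $u$ and a following $w$ when present. Both sides of (H) turn it into one token, and $\kappa$ has no cut inside it.

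*Case $u=v$.* A block is a maximal run $u^k$, together with a following $w$ when present. Without $w$, both sides and $\kappa$ pair the run from the left. With $w$, the left side first forms $[uu]^j\,u\,w$ if $k=2j+1$, and $[uu]^{j+1}w$ if $k=2j+2$. The first two merges of the right side form $[uu]^j[uw]$ and $[uu]^j\,u\,[uw]$, respectively. Both sides end with

$$[uu]^j[uw]\quad(k=2j+1),\qquad[uu]^j[uuw]\quad(k=2j+2).$$

These are the pieces of $\kappa$.

*Case $v=w$.* A block is a maximal run $v^k$, together with a preceding $u$ when present. Without $u$, both sides and $\kappa$ pair the run from the left. With $u$ and $k=1$, all three give $[uv]$. With $u$ and $k\ge2$, the left side forms $[uvv]v^{k-2}$ and then pairs the rest. The right side pairs the run and then attaches $u$ to the first pair. Both results are the pieces of $\kappa$.

(iii) Call a cut of $\mathrm{enc}_\lambda(s)$ *alternating* if its neighbors are $u$ and $v$, in either order. Since $u\ne v$, the set $\kappa(s)$ consists of the non-alternating cuts. Start from $\rho=\lambda m$ or $\rho=\lambda m'$. We maintain the invariant that, on every string, the merges after $\lambda$ have erased only alternating cuts.

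Suppose an alternating cut survives $\rho$ in some string whose $\kappa$-pieces have length at most $\ell$. Let $c,d$ be the $\rho$-tokens beside it, and append $(c,d)$. Wherever $c,d$ are adjacent in a $\rho$-encoding, Lemma 1(a) shows that the $\lambda$-tokens at their junction are the last token of $\mathrm{enc}_\lambda(c)$ and the first token of $\mathrm{enc}_\lambda(d)$. That junction is therefore alternating, and the invariant is preserved.

The new token $cd$ lies inside a piece of length at most $\ell$. There are finitely many such tokens, so the process stops, and it stops with the required cuts. ∎

## B Proof of Theorem 2(d)

By Lemma 2, the moves preserve encodings. Both sides of a move are also reduced after $\lambda$. For (C), the resulting tokenizer has the two new tokens $uv$ and $xy$. For (H), it has the three new tokens $uv$, $vw$ and $uvw$, because $[u,v,w]$ is valid for $\lambda$ by Lemma 1 and contains no cut of $\kappa$. A merge adds at most one token, so no merge on either side is idle.

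Conversely, let $\alpha\equiv\beta$ be reduced. They have the same length. We induct on the number of merges after their longest common prefix $\lambda$, the case of zero being trivial. Let $m\ne m'$ be their next merges.

Both $\lambda m$ and $\lambda m'$ refine $\alpha$, so $\kappa\supseteq\mathrm{cut}_\alpha$ and the pieces of $\kappa$ are bounded. This excludes case (iii), in which the valid sequences $[u,v,u,v,\dots]$ have no cut of $\kappa$.

So one move connects reduced lists $\lambda m\mu$ and $\lambda m'\mu'$, and both refine $\alpha$. By part (a), there is $\nu$ such that $\lambda m\mu\nu$ is reduced and equivalent to $\alpha$. The same then holds for $\lambda m'\mu'\nu$. By induction, $\alpha$ is connected to the first of these lists and $\beta$ to the second. ∎

## C Proof of Theorem 3

Fix $e$ of length $n$. For $0\le i\le n$ and $t\in\mathcal V_\beta\cup\{\mathrm{EOS}\}$, with $t\ne e[i+1]$ when $i<n$, form the *cell* of strings $s$ such that $\mathrm{enc}_\beta(s)\cdot\mathrm{EOS}$ begins with $e[:i]\cdot t$. The cells partition $\mathcal A^*$. Their probabilities and the required outputs determine each other.

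For a valid $\alpha$-sequence $f$, let $s_f$ be its concatenation, and let $S_f$ be the set of strings whose encoding begins with $f$. Then $S_f$ is the disjoint union of $\{s_f\}$ and the sets $S_{f\cdot t}$. Call $f$ *open* if $S_f$ meets at least two cells. Prefixes of open sequences are open.

*Every open sequence must be called.* Let $C$ be the cell of $s_f$. Since $f$ is open and $P$ has full support, some token $t$ has $P(S_{f\cdot t})>0$ and $P(C\mid S_{f\cdot t})<1$. At $f$, move half the conditional probability of $t$ to EOS. The new teacher has full support, answers every other call identically, and gives $C$ a larger probability. A procedure that skips $f$ is wrong on one of the two teachers.

*If there are finitely many open sequences, calling them suffices.* The calls give the probabilities of $\{s_f\}$ and of $S_{f\cdot t}$ for each open $f$. Keeping only those $f\cdot t$ that are not open, we obtain a partition of $\mathcal A^*$ whose parts each lie in one cell.

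Let $s_i$ be the concatenation of $e[:i]$, and let $f_i=\mathrm{enc}_\alpha(s_i)$. The set $\{s_i\}$ is a cell, and $S_{f_i}$ also contains $s_i$ followed by the unmerged letter. So $f_0,\dots,f_n$ are distinct open sequences, which proves the lower bound.

Suppose $\beta\sqsubseteq\alpha$. By Lemma 1(a), the $\beta$-encoding of every string in $S_f$ begins with $\mathrm{enc}_\beta(s_f)$. This determines the cell unless $\mathrm{enc}_\beta(s_f)=e[:i]$ for some $i$, in which case $f=f_i$. So exactly $n+1$ sequences are open.

Suppose instead that $\alpha$ cuts some string $s$ at a position $p$ strictly inside a $\beta$-token $b$. Let $e$ consist of the $\beta$-tokens before $b$, and let $f=\mathrm{enc}_\alpha(s[:p])$. Then $S_f$ contains $s$, which lies in the cell of $e\cdot b$. It also contains $s[:p]$, which is too short to lie in that cell. So $f$ is open. Since $p>|s_n|$, it differs from every $f_i$, and at least $n+2$ calls are needed. ∎

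## D Proofs of Lemma 4 and Theorem 4

### D.1 The Rectangles

Let the $i$-th merge of $\alpha$ be $(x_i,y_i)$, and let $\alpha_i$ consist of the first $i$ merges. Give the token $x_iy_i$ rank $i$, and give letters rank $0$. Define subsets of $\mathcal V_\alpha$ by

$$I_i=\{c:\mathrm{enc}_{\alpha_i}(c)\text{ ends with }x_i\},\qquad J_i=\{d:\mathrm{enc}_{\alpha_{i-1}}(d)\text{ begins with }y_i\}.$$

Suppose the junction of $cd$ survives $\alpha_{i-1}$. Merge $i$ erases it exactly when the token to its left is $x_i$ and is not consumed inside $c$, and the token to its right is $y_i$. By Lemma 1(a), this says $(c,d)\in I_i\times J_i$. Two facts follow:

1. Every pair in $I_i\times J_i$ is invalid, since its junction is erased by merge $i$ or earlier.
2. If merge $i$ erases the junction of $cd$, then $(c,d)\in I_i\times J_i$.

**The sets are intervals.** Form a forest on $\mathcal V_\alpha$ in which the parent of $x_jy_j$ is $y_j$. For $i<j$, Lemma 1(a) gives $\mathrm{enc}_{\alpha_i}(x_jy_j)=\mathrm{enc}_{\alpha_i}(x_j)\,\mathrm{enc}_{\alpha_i}(y_j)$. By induction, the last token of $\mathrm{enc}_{\alpha_i}(c)$ is the first vertex of rank at most $i$ on the path from $c$ to its root.

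Hence $I_i$ consists of $x_i$ and the subtrees of its children of rank greater than $i$. This is an interval in the preorder that visits children by decreasing rank, which we take as the row order. For the column order, use the parent $x_j$ instead. Then $J_i$ consists of $y_i$ and the subtrees of its children of rank at least $i$, and is again an interval.

**Few rectangles suffice.** Label each interior position of each $t\in\mathcal V_\alpha$ with the index of the merge that erases it when $\alpha$ encodes $t$. The labels of $x_jy_j$ are those of $x_j$, then $j$, then those of $y_j$. All labels and intervals are therefore computable in $O(N)$ time. To an occurrence of $u,v$ in $\mathrm{enc}_\gamma(t)$ whose junction has label $i$, assign the rectangle $I_i\times J_i$.

By fact 1, these rectangles contain only invalid pairs. Conversely, let $(c,d)\in X_u\times Y_v$ be invalid. Then some token $t$ of $\mathrm{enc}_\alpha(cd)$ crosses the junction. All adjacent pairs of $\mathrm{enc}_\gamma(c)\,\mathrm{enc}_\gamma(d)$ are valid for $\gamma$, so this sequence is $\mathrm{enc}_\gamma(cd)$.

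Since $\gamma\sqsubseteq\alpha$, both ends of $t$ are boundaries of that sequence. By Lemma 1(a), $\mathrm{enc}_\gamma(t)$ is the corresponding block, and so contains $u,v$ at the junction. The ends of $t$ are also boundaries under every $\alpha_i$. Hence the same merge erases the junction in $t$ and in $cd$. By fact 2, the rectangle of this occurrence contains $(c,d)$. This proves Lemma 4. ∎

### D.2 Correctness and Running Time

**Correctness.** Every pair adjacent in a stored encoding is valid for $\gamma$, so by Lemma 3 each iteration is a step. Conversely, if $(u,v)$ is a step, then $uv\in\mathcal V_\alpha$ and its stored encoding is $[u,v]$. The algorithm therefore stops at a saturated list, which is $\alpha\wedge\beta$. Continuing from a copy of the final state with only the witnesses in $\alpha$ produces $\mu$, by Theorem 1. The list $\nu$ is obtained in the same way.

**Stored encodings.** Keep the encodings as doubly linked lists of token identifiers and positions, with a balanced dictionary of the occurrences of each adjacent pair. Apply a merge to its occurrences from left to right. There are at most $N$ replacements in total, each creating at most two adjacencies. So at most $3N$ adjacencies ever exist, and this bookkeeping costs $O(N\log N)$.

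It remains to track witnesses. We describe this for $\alpha$; the structures for $\beta$ are identical.

**Shared gates.** Each token $u$ is created in only one iteration, or is present initially. Afterwards, $X_u$ and $Y_u$ only shrink. Once $u$ has been created, sort $X_u$ in row order and give each member an input wire that is true while the member remains in $X_u$. Build a balanced binary tree of OR gates over these wires. Do the same for $Y_u$ in column order. A replacement moves at most one row and one column into a new set, so the trees have total size $O(N)$.

**Gates for a pair.** Consider the first time, initially or after an iteration, that $(u,v)$ is adjacent in a stored encoding. Take its $K$ rectangles from Lemma 4. They remain correct afterwards, because $X_u$ and $Y_v$ only shrink. Locate their sides in the two trees by binary search. Their row endpoints divide the rows into at most $2K+1$ *slabs*, and within a slab the same rectangles are active.

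Sweep over the slabs. Assign each active column interval to the $O(\log N)$ nodes of the tree for $Y_v$ that partition it. Each node keeps a count of its assigned intervals and a *current gate*, which is:

- the constant false, if the count is positive;
- otherwise the input wire, if the node is a leaf;
- otherwise the OR of the current gates of its children.

Initially, the current gates are the shared ones. Inserting or deleting an interval affects $O(\log N)$ nodes, including ancestors. Create fresh gates for those nodes and leave the old gates intact.

For each slab, the root's current gate says whether some remaining column avoids all active rectangles. Take its AND with the OR of the $O(\log N)$ shared row gates that partition the slab. At all later times, this *slab gate* is true exactly when some $\alpha$-valid pair in $X_u\times Y_v$ has its row in the slab. After the sweep, restore the nodes' original current gates. The construction takes $O((K+1)\log N)$ time and gates.

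For $u\ne v$, keep a count of the true slab gates. A witness exists exactly when this count is positive.

**Pairs with $u=v$.** At construction time, at most $K$ rows end in two or more $u$'s. Give each of these rows its own slab, which keeps the number of slabs $O(K+1)$. Every other row has a final run of length one for as long as it stays in $X_u$. Count the true slab gates as before, omitting those special slabs whose row currently has an even final run.

Until $(u,u)$ is itself merged, a run of $u$'s can lose only its first or last token. The parities and the count can therefore be updated with a constant number of dictionary operations per replacement. After that merge, the pair is never adjacent again.

**Total cost.** Every tracked pair has an occurrence in one of the two vocabularies when its gates are built, and each adjacency is charged to one pair only. Hence $\sum(K+1)=O(N)$, and there are $O(N\log N)$ gates of fan-in two.

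A gate is evaluated when it is created. Inputs change only from true to false and the circuit is monotone, so each gate changes at most once. Propagating all changes therefore takes $O(N\log N)$ time. The counts maintain the set of unmerged pairs with no witness in either tokenizer, from which Algorithm 1 takes its next merge. This proves Theorem 4. ∎
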